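\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Sparse}{\textsc{Sparse}}
\newcommand{\Spread}{\textsc{Spread}}

\title{On the well-spread property:\\ optimal hardness with constant parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A matrix is well-spread if every vector in its column span keeps a constant fraction of its norm when its largest entries are deleted. Chen and d'Orsi proved that deciding this is NP-hard when the fraction is exponentially small. They left the case of a constant open.

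We show that, unless NP has randomized subexponential-time algorithms, even the two extreme cases cannot be told apart. Fix $\eps>0$ and any shape with $n^\eps\le d\le(1-2\eps)n$. No polynomial-time algorithm distinguishes $n\times d$ matrices whose column span contains a nonzero vector with at most $\eps n$ nonzero entries from matrices in which every $d+\eps n$ rows have bounded condition number. The second case is within $\eps n$ of the Singleton bound, which no matrix can beat.

It follows that, for every fixed threshold $\delta$, the spreadness of a matrix is hard to approximate within any constant factor. It is also hard to distinguish designs on which Huber regression tolerates $99\%$ oblivious outliers, at arbitrary positions, from designs on which no estimator tolerates $1\%$.
\end{abstract}

\tableofcontents

\section{Introduction}

Well-spreadness is the counterpart, for real subspaces and the Euclidean norm, of the minimum distance of a code.

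\begin{definition}[Well-spreadness]
A matrix $X\in\R^{n\times d}$ is \emph{$(m,\delta)$-spread} if $\norm{v_S}\le\delta\norm{v}$ for every $v$ in its column span and every $S\subseteq[n]$ with $|S|\le m$. It is \emph{$m$-spread} if this holds for a constant $\delta<1$.
\end{definition}

Subspaces that are $\Omega(n)$-spread are the Euclidean sections of $\ell_1^n$, and they correct errors over the reals \cite{GLW08}. The property also governs robust regression. If the design is $(Cd/\alpha^2,0.9)$-spread, the Huber estimator has optimal error under independent symmetric noise, even when each response is an inlier only with probability $\alpha$ \cite{dNS21}. Chen and d'Orsi \cite{Cd22} showed that some spreadness is necessary for this, and studied how it can be verified.

\paragraph{Verifying a design.}
For Gaussian matrices, $\Omega(n)$-spreadness can be certified in polynomial time when $n\gtrsim d^2$, and low-degree polynomials fail when $n\ll d^2$ \cite{Cd22}. Later work gave trade-offs with the running time \cite{GHR24} and with the sparsity \cite{DHPT25}.

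For arbitrary matrices, \cite[Appendix B]{Cd22} proves that deciding $(m,\delta)$-spreadness is NP-hard. In that reduction $1-\delta$ is exponentially small, and the authors point out that it says almost nothing about constant $\delta$. In practice one might settle for a crude test, which accepts the best designs and rejects the worst. The following problem asks for such a test. We write $X_S$ for the submatrix with rows $S$ and $\norm{X}$ for the operator norm.

\begin{problem}[Gap spreadness with parameters $\eps,\rho$]\label{prob:gap}
Given $X\in\Q^{n\times d}$ of full column rank with $d\le(1-2\eps)n$, distinguish the following cases.
\begin{itemize}
\item \Sparse: the column span contains a nonzero vector with at most $\eps n$ nonzero entries.
\item \Spread: $\norm{X_S\beta}\ge\rho\norm{X}\norm{\beta}$ for all $\beta\in\R^d$ and all $S\subseteq[n]$ with $|S|\ge d+\eps n$.
\end{itemize}
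\end{problem}

A \Sparse{} matrix is not $(\eps n,\delta)$-spread for any $\delta<1$. A \Spread{} matrix is $(n-d-\eps n,\sqrt{1-\rho^2})$-spread. This is essentially the largest possible value of $m$, because every $d$-dimensional subspace contains a nonzero vector with $d-1$ zeros (the Singleton bound). Matrices of the second kind are known as numerically erasure-robust frames \cite{FM12}, and Gaussian matrices are among them for a suitable $\rho=\rho(\eps)>0$ \cite{Wan18}. So we ask:

\begin{quote}
\emph{Can an efficient algorithm tell a design that is as spread as possible from one that spans an exactly sparse vector?}
\end{quote}

We show that it cannot, under a standard complexity assumption.

\subsection{Results}

\paragraph{Hardness of the extreme gap.}
We use the assumption of Khot's inapproximability results for dense subgraphs \cite{Kho06}. It is implied by the randomized exponential time hypothesis.

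\begin{hypothesis}\label{hyp:subexp}
For some $\gamma>0$, no bounded-error randomized algorithm decides satisfiability of formulas of length $L$ in time $2^{O(L^\gamma)}$.
\end{hypothesis}

Call a polynomial-time computable function $d(n)$ an \emph{$\eps$-admissible shape} if $n^\eps\le d(n)\le(1-2\eps)n$ for all large $n$.

\begin{theorem}\label{thm:main}
Assume Hypothesis~\ref{hyp:subexp}. For every $\eps\in(0,1/4]$ there is a constant $\rho>0$ such that, for every $\eps$-admissible shape, no randomized polynomial-time algorithm solves Problem~\ref{prob:gap} on $n\times d(n)$ matrices.
\end{theorem}

The theorem covers proportional dimension, say $d=\lfloor n/2\rfloor$. It also covers $n\gg d^2$, where Gaussian matrices are easy to certify. In fact all but at most $n^\eps$ columns of the hard instances are rounded Gaussian vectors. The more precise Theorem~\ref{thm:reduction} is a polynomial-time reduction from a constant gap for dense sub-hypergraphs, and needs no assumption.

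The closest earlier results treat exact and approximate sparsity separately. Bhattiprolu, Guruswami, Lee and Ren \cite{BGLR25} proved that the sparsest vector in a real subspace is NP-hard to approximate within any constant, under randomized reductions. Their theorem does not keep the no instances at a constant distance from sparse vectors. Bhattiprolu \cite{Bha26} proved almost polynomial inapproximability of the $\ell_1$-vs-$\ell_2$ distortion, unless NP has randomized quasipolynomial-time algorithms. That theorem bounds a ratio of distortions. It does not assert exact zeros in the yes case or bounded distortion in the no case. Gap results for restricted isometries \cite{NW14,Wee18} and hypercontractive norms \cite{BBH12} also concern approximate sparsity. To our knowledge, it was not known that exact sparsity is hard to distinguish from spreadness with constant $\delta$, even at the same value of $m$.

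\paragraph{Every fixed threshold.}
The constant $\rho$ above is small. Giving up exact zeros, we can prescribe any threshold, such as the value $0.9$ of \cite{dNS21}.

\begin{corollary}\label{cor:delta}
Assume Hypothesis~\ref{hyp:subexp}. For all $\delta\in(0,1)$ and $K\ge1$ there is $c>0$ such that no randomized polynomial-time algorithm, given $X$ and $m$, distinguishes matrices that are $(Km,\delta-c)$-spread from matrices that are not $(m,\delta+c)$-spread.
\end{corollary}

\paragraph{Hardness of deciding whether regression is possible.}
Let $\bm y=X\beta^*+\bm\eta$, where $\bm\eta$ has independent symmetric entries. Call $\frac1n\sum_i\mathbb P(|\bm\eta_i|\le1)$ the \emph{inlier rate}. The model of \cite{dNS21,Cd22} takes a minimum over $i$ instead. With the average, the outliers may sit at arbitrary fixed positions.

\begin{corollary}\label{cor:regression}
Assume Hypothesis~\ref{hyp:subexp} and let $d=\lfloor n^{1/3}\rfloor$. For every $\alpha\in(0,1/2)$ there is $C$ such that no randomized polynomial-time algorithm distinguishes the following two kinds of $n\times d$ designs.
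\begin{enumerate}
\item For every $\beta^*$ and all noise of inlier rate at least $\alpha$, the Huber estimator satisfies $\frac1n\norm{X(\hat{\bm\beta}-\beta^*)}^2\le Cd/n$ with probability at least $0.9$.
\item For every estimator and every $R>0$, there are $\beta^*$ and noise of inlier rate at least $1-\alpha$ for which $\frac1n\norm{X(\hat{\bm\beta}-\beta^*)}^2\ge R$ with probability at least $0.4$.
\end{enumerate}
\end{corollary}

Our reduction never errs on yes instances, so it also applies to certification on average. Corollary~\ref{cor:average} gives, under Feige's hypothesis, a samplable distribution of well-spread designs that cannot be certified even when $n\gg d^2$.

\paragraph{What is not proved.}
Hypothesis~\ref{hyp:subexp} is stronger than $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and stronger than the assumptions of \cite{BGLR25,Bha26}. It is used only to obtain hardness of Problem~\ref{prob:dense} below. A recent preprint \cite{DkS26} reports NP-hardness of a constant gap for densest $k$-subgraph in bounded-degree graphs. Any such result with $k$ linear in the number of vertices would make Theorem~\ref{thm:main} an NP-hardness result under randomized reductions. We do not rely on this. We also leave open whether exact sparsity is hard to distinguish from $(m,0.9)$-spreadness.

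\subsection{Organization}

Section~\ref{sec:techniques} outlines the argument and Section~\ref{sec:background} collects definitions. Section~\ref{sec:reduction} gives the reduction and proves Theorem~\ref{thm:main}. The corollaries are proved in Section~\ref{sec:consequences}. Appendix~\ref{sec:gaussian} contains the one estimate on random matrices that we need.

\section{Techniques}\label{sec:techniques}

\subsection{Keeping exact zeros while removing local solutions}

Reductions built from local gadgets define a subspace by sparse equations. Such subspaces tend to contain nearly sparse vectors that have nothing to do with the instance \cite{GMM22,Bha26}. These vectors can be removed by imposing $h=\Omega(n)$ further random equations. But the random equations also remove the intended sparse solution.

Our remedy is to make the intended solution a whole subspace of dimension $h+1$, all of whose vectors live on the same small support. Then one of them survives, by linear algebra alone.

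\paragraph{Dense subgraphs as sparse subspaces.}
Take a hypergraph with $M$ edges and put a real variable on each edge. Group the variables into overlapping blocks, one for each vertex. The vectors that vanish on all blocks outside a vertex set $T$ form a subspace, whose dimension is the number of edges inside $T$. Now restrict to a random subspace of codimension $h$.

If $T$ contains more than $h$ edges, some nonzero vector still vanishes on all blocks outside $T$. If $T$ contains fewer than $h-\Omega(M)$ edges, every vector keeps a constant fraction of its norm outside $T$. So a constant gap in the number of edges becomes a gap between zero and a constant.

Using generic linear equations to turn dense subgraphs into linear dependencies goes back to McCormick \cite{McC83}; see also \cite{TP14,HM13}. Hair and Sahai \cite{HS26} start from Khot's hypergraphs to prove hardness for lattices. What we add is that a gap linear in $M$ makes the resulting subspace well conditioned, and that this conditioning survives gap amplification.

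\paragraph{Widening the gap.}
At this point the two cases differ by a factor $1+c$ in the number of blocks. We enlarge the factor by tensoring, as is done for minimum distance \cite{DMS03} and for Euclidean sections \cite{IS10}. We then merge blocks into tuples, as in the distance amplification of \cite{ABN92}. This gives a fraction $\eps$ of the blocks in one case and $1-\eps$ in the other.

\paragraph{Putting things together.}
A Gaussian inner code turns blocks into single rows. The resulting matrix has very few columns. We append Gaussian columns until it has the prescribed shape. The sparse vector is unaffected, and each new column costs one row of spreadness, up to an overall loss of $\eps n$. This is how we reach the Singleton bound.

\subsection{Differences between well-spreadness, sparsity and distortion}

The \emph{distortion} of a subspace of $\R^n$ is the maximum of $\sqrt n\norm{v}/\norm{v}_1$ over its nonzero vectors. A \Sparse{} matrix has distortion at least $\eps^{-1/2}$. A \Spread{} matrix has bounded distortion, by the following observation: for $v\neq 0$ in its column span,
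\begin{equation}\label{eq:small}
\bigl|\{i:|v_i|<\rho\norm{v}/\sqrt n\}\bigr|<d+\eps n .
\end{equation}
Indeed, these coordinates have total norm less than $\rho\norm{v}$. At least $\eps n$ coordinates remain, so $\norm{v}_1\ge\eps\rho\sqrt n\norm{v}$.

The next example shows why hardness of the sparsest vector, or of the distortion, does not by itself give hardness of Problem~\ref{prob:gap}.

\begin{example}[No sparse vector, yet large distortion]
Stack $\Id_d$ on top of $\zeta\bm W$, where $\bm W$ is a Gaussian matrix and $\zeta>0$. Almost surely every $d$ rows are independent, so the span meets the Singleton bound. As $\zeta\to0$ the first column tends to a coordinate vector, and the distortion tends to $\sqrt n$. For small $\zeta$ this matrix is a no instance for the sparsest vector and a yes instance for the distortion. It is in neither case of Problem~\ref{prob:gap}.
\end{example}

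\section{Background}\label{sec:background}

\subsection{Basic notation}

Norms without a subscript are Euclidean norms of vectors and operator norms of matrices. We write $\preceq$ for the positive semidefinite order and use boldface for random objects. ``With high probability'' means with probability $1-o(1)$ as the input size grows.

\subsection{Block systems}

A \emph{system} is a finite family $A=(A_b)_{b\in B}$ of real matrices, called blocks, all of the same size $a\times p$. We put $\norm{A}^2=\norm{\sum_bA_b^\top A_b}$.

\begin{definition}[Sparse and robust systems]
A system $A$ is \emph{$\mu$-sparse} if there is $\beta\ne0$ such that $A_b\beta\ne0$ for at most $\mu|B|$ indices $b$. It is \emph{$(\mu,\rho)$-robust} if $\norm{A}>0$ and, for every $T\subseteq B$ with $|T|\le\mu|B|$,
\[
\sum_{b\notin T}A_b^\top A_b\succeq\rho^2\norm{A}^2\,\Id .
\]
\end{definition}

\subsection{Dense sub-hypergraphs}

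Hypergraphs may have repeated edges. For a vertex set $T$, let $e(T)$ be the number of edges contained in $T$.

\begin{problem}[Dense sub-hypergraph with parameters $q,\eta$]\label{prob:dense}
The input is a hypergraph with $N$ vertices and $M$ nonempty edges of size at most $q$, together with integers $k\in[\eta N,(1-\eta)N]$ and $\ell\in[\eta M,M]$. Distinguish:
\begin{itemize}
\item yes: $e(T)\ge\ell$ for some set $T$ of $k$ vertices;
\item no: $e(T)\le(1-\eta)\ell$ for every set $T$ of $k$ vertices.
\end{itemize}
\end{problem}

We use Khot's quasi-random PCP in the following form.

\begin{theorem}[\cite{Kho06}]\label{thm:khot}
For every $\gamma>0$ there are an integer $q$ and a bounded-error randomized reduction with the following properties. In time $2^{O(L^\gamma)}$ it maps a formula of length $L$ to a hypergraph with $N$ vertices and $M$ nonempty edges of size at most $q$. If the formula is satisfiable, some $N/2$ vertices contain at least $\frac32\,2^{-q}M$ edges. Otherwise, every $N/2$ vertices contain at most $\frac54\,2^{-q}M$ edges.
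\end{theorem}

The vertices are the positions of the proof, and the edges are the query sets of the verifier. Khot's bounds on the two fractions are $(1-O(1/q))\,2^{-(q-1)}$ and $2^{-q}+2^{-20q}$, for a large constant $q$. The output is thus an instance of Problem~\ref{prob:dense} with $k=N/2$, $\ell=\lceil\frac32\,2^{-q}M\rceil$ and $\eta=\min\{1/6,2^{-q}\}$.

\section{Reduction from dense sub-hypergraphs}\label{sec:reduction}

The following is the technical form of Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:reduction}
For all $q\ge1$, $\eta\in(0,1/2)$ and $\eps\in(0,1/4]$ there is $\rho>0$ such that the following holds for every $\eps$-admissible shape. A randomized polynomial-time algorithm maps instances of Problem~\ref{prob:dense} to matrices $\bm X\in\Q^{n\times d(n)}$ of full column rank, so that:
\begin{enumerate}
\item a yes instance always gives a \Sparse{} matrix;
\item a no instance gives a \Spread{} matrix with high probability.
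\end{enumerate}
\end{theorem}

The proof uses four lemmas, which are proved in Sections~\ref{sec:gap}--\ref{sec:rows}. The first creates a small gap.

\begin{lemma}\label{lem:gap}
Let $c=\eta/(2q)$ and $\mu=k/N$. There is $\rho_0=\rho_0(q,\eta)>0$ and a randomized polynomial-time algorithm that maps an instance of Problem~\ref{prob:dense} to a rational system. A yes instance always gives a $\mu$-sparse system. A no instance gives a $((1+c)\mu,\rho_0)$-robust system with high probability.
\end{lemma}

The next two widen it. For systems $A$ and $A'$, let $A\otimes A'=(A_b\otimes A'_{b'})_{(b,b')\in B\times B'}$. Let $A^{[s]}$ be the system indexed by $B^s$ whose block $(b_1,\dots,b_s)$ is the vertical stack of $A_{b_1},\dots,A_{b_s}$.

\begin{lemma}\label{lem:tensor}
Let $\mu,\mu'>0$. If $A$ is $\mu$-sparse and $A'$ is $\mu'$-sparse, then $A\otimes A'$ is $\mu\mu'$-sparse. If $A$ is $(\mu,\rho)$-robust and $A'$ is $(\mu',\rho')$-robust, then $A\otimes A'$ is $(\mu\mu',\rho\rho')$-robust.
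\end{lemma}

\begin{lemma}\label{lem:tuples}
Let $\xi\in(0,1/2)$, $K\ge(2/\xi)\log(2/\xi)$, $0<\nu\le1/K$ and $s=\lfloor\xi/\nu\rfloor$. If $A$ is $\nu$-sparse, then $A^{[s]}$ is $\xi$-sparse. If $A$ is $(K\nu,\rho)$-robust, then $A^{[s]}$ is $(1-\xi,\rho\sqrt{\xi/(2s)})$-robust.
\end{lemma}

The last lemma turns a system into a matrix of the prescribed shape.

\begin{lemma}\label{lem:rows}
For $\eps\in(0,1/4]$ there is $\kappa=\kappa(\eps)>0$ such that the following holds for every $\eps$-admissible shape. A randomized polynomial-time algorithm maps a rational system $A$ to a matrix $\bm X\in\Q^{n\times d(n)}$ of full column rank. If $A$ is $\eps/2$-sparse, then $\bm X$ is always \Sparse. If $A$ is $(1-\eps/2,\rho)$-robust, then with high probability $\bm X$ is \Spread{} with parameters $\eps$ and $\kappa\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:reduction}]
Let $\bm A$ be the system from Lemma~\ref{lem:gap}. Put $\xi=\eps/2$, and fix an integer $t$ with
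\[
K:=(1+c)^t\ge(2/\xi)\log(2/\xi).
\]
Let $\nu=\mu^t$. Since $\eta\le\mu\le1-\eta$ and $c\le\eta$, we have $\eta^t\le\nu\le1/K$. By Lemma~\ref{lem:tensor}, $\bm A^{\otimes t}$ is $\nu$-sparse in the yes case. With high probability it is $(K\nu,\rho_0^t)$-robust in the no case.

Apply Lemma~\ref{lem:tuples}, noting that $s\le\eta^{-t}$. The system $(\bm A^{\otimes t})^{[s]}$ is $\xi$-sparse in the yes case. In the no case it is $(1-\xi,\rho_0^t\sqrt{\xi\eta^t/2})$-robust. It has polynomial size, because $t$ and $s$ are bounded by constants. Lemma~\ref{lem:rows} finishes the proof, with $\rho=\kappa\rho_0^t\sqrt{\xi\eta^t/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\gamma$ from Hypothesis~\ref{hyp:subexp}, then $q$ and $\eta$ from Theorem~\ref{thm:khot}, then $\rho$ from Theorem~\ref{thm:reduction}. A polynomial-time algorithm for Problem~\ref{prob:gap} would solve Problem~\ref{prob:dense} in polynomial time, with an error that repetition makes negligible. It would therefore decide satisfiability in time $2^{O(L^\gamma)}$.
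\end{proof}

\subsection{Proof of Lemma~\ref{lem:gap}}\label{sec:gap}

By repeating all edges equally often and scaling $\ell$, we may assume $M\ge\max\{N,4/\eta^2\}$.

\paragraph{The system.}
Let $p=M-\ell+1$. Sample $\bm G\in\Q^{M\times p}$ by Lemma~\ref{lem:gaussian}, and index its rows by the edges. For a vertex $u$, let $\bm A_u$ be $\bm G$ with the rows of all edges not containing $u$ replaced by zero.

\paragraph{Yes instances.}
Let $T$ be a set of $k$ vertices with $e(T)\ge\ell$. At most $M-\ell<p$ edges are not contained in $T$. So some $\beta\ne0$ satisfies $(\bm G\beta)_f=0$ for all these edges $f$. If $u\notin T$, no edge through $u$ is contained in $T$, and hence $\bm A_u\beta=0$. The system is $\mu$-sparse.

\paragraph{No instances.}
We first claim that
\begin{equation}\label{eq:slack}
e(T)\le(1-\eta/2)\ell\qquad\text{whenever }|T|\le(1+c)k .
\end{equation}
This is clear if $|T|\le k$. Otherwise, delete $|T|-k$ uniformly random vertices of $T$. Each vertex is deleted with probability at most $c$, so each edge inside $T$ survives with probability at least $1-qc=1-\eta/2$. Hence $(1-\eta/2)\,e(T)\le(1-\eta)\ell\le(1-\eta/2)^2\ell$, which proves the claim.

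For such a set $T$, the number of edges not contained in $T$ is by \eqref{eq:slack} at least
\[
M-\ell+\eta\ell/2\ \ge\ p-1+\eta^2M/2\ \ge\ p+\eta^2M/4 .
\]
Apply Lemma~\ref{lem:gaussian} with $\theta=\eta^2/4$ to the coordinate projections of rank at least $p+\theta M$. With high probability, for all such $T$ and all $\beta$,
\[
\sum_{u\notin T}\norm{\bm A_u\beta}^2\ \ge\ \sum_{f\not\subseteq T}(\bm G\beta)_f^2\ \ge\ \tau(\theta)^2\norm{\beta}^2 ,
\]
and also $\sum_u\norm{\bm A_u\beta}^2\le q\norm{\bm G\beta}^2\le q\norm{\beta}^2$. So we may take $\rho_0=\tau(\theta)/\sqrt q$. \qed

\subsection{Proof of Lemma~\ref{lem:tensor}}

If $\beta$ and $\beta'$ witness that $A$ and $A'$ are sparse, then $\beta\otimes\beta'$ witnesses the first claim.

For the second claim, scale so that $\norm{A}=\norm{A'}=1$. Then $\norm{A\otimes A'}=1$. Write $Q_b=A_b^\top A_b$ and $Q'_{b'}=A'^{\top}_{b'}A'_{b'}$, and let $T\subseteq B\times B'$ have size at most $\mu\mu'|B||B'|$. Call $b$ \emph{heavy} if $(b,b')\in T$ for more than $\mu'|B'|$ indices $b'$. At most $\mu|B|$ indices are heavy. Using the robustness of $A'$ and then that of $A$,
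\[
\sum_{(b,b')\notin T}Q_b\otimes Q'_{b'}\ \succeq\ \sum_{b\text{ not heavy}}Q_b\otimes\rho'^2\,\Id\ \succeq\ \rho^2\rho'^2\,\Id . \qed
\]

\subsection{Proof of Lemma~\ref{lem:tuples}}

We have $\nu\le1/K\le\xi$, so $s\ge1$ and $s\ge\xi/(2\nu)$. If $A_b\beta\neq0$ for at most a fraction $\nu$ of the indices, then at most a fraction $s\nu\le\xi$ of the tuples contain such an index. This proves the first claim.

For the second, scale so that $\norm{A}=1$. Then $\norm{A^{[s]}}^2=s|B|^{s-1}$. Fix a unit vector $\beta$, and let
\[
J=\{b:\norm{A_b\beta}^2\ge\rho^2/|B|\}.
\]
Since $\sum_{b\notin J}\norm{A_b\beta}^2<\rho^2$, robustness forces $|J|>K\nu|B|$. The fraction of tuples that avoid $J$ is therefore at most $e^{-K\nu s}\le e^{-K\xi/2}\le\xi/2$.

Now delete at most a fraction $1-\xi$ of the tuples. At least $\frac\xi2|B|^s$ of the remaining tuples meet $J$, and each of their blocks maps $\beta$ to a vector of squared norm at least $\rho^2/|B|$. The total is at least
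\[
\frac\xi2\,\rho^2|B|^{s-1}=\frac{\xi\rho^2}{2s}\,\norm{A^{[s]}}^2 . \qed
\]

\subsection{Proof of Lemma~\ref{lem:rows}}\label{sec:rows}

Let the blocks of $A$ have size $a\times p$. Choose an integer $h\ge4a/\eps$, at least the size of the input and polynomial in it, such that $n=h|B|$ satisfies $p\le n^\eps\le d\le(1-2\eps)n$. Here $d=d(n)$.

\paragraph{The matrix.}
Sample $\bm Z\in\Q^{h\times a}$ and $\bm W\in\Q^{n\times(d-p)}$ independently by Lemma~\ref{lem:gaussian}. If $d=p$, omit $\bm W$. Let $\bm Y\in\Q^{n\times p}$ be the vertical stack of the matrices $\bm ZA_b$. If $\bm Y\neq0$, rescale it by a power of two so that $1/2<\norm{\bm Y}\le1$. Output
\[
\bm X=[\,\bm Y\mid\bm W\,].
\]
If this matrix does not have full column rank, output instead the first $d$ columns of $\Id_n$, which form a \Sparse{} matrix.

\paragraph{Sparse systems.}
Let $\beta$ witness that $A$ is $\eps/2$-sparse. Then $\bm Y\beta$ has at most $\eps n/2$ nonzero entries. It is nonzero when $[\,\bm Y\mid\bm W\,]$ has full column rank. So the output is always \Sparse.

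\paragraph{Robust systems.}
Apply Lemma~\ref{lem:gaussian} to $\bm Z$, with $\theta=\eps/4$ and the coordinate projections of rank at least $\eps h/2\ge a+\theta h$. Write $\tau_1=\tau(\eps/4)$.

Let $S\subseteq[n]$ have size at least $\eps n$. The blocks in which $S$ has fewer than $\eps h/2$ rows account for at most $\eps n/2$ rows of $S$. So at least a fraction $\eps/2$ of the blocks contain $\eps h/2$ or more rows of $S$. Before rescaling, with high probability we thus have $\norm{\bm Y}\le\norm{A}$ and $\norm{\bm Y_S\beta_0}\ge\tau_1\rho\norm{A}\norm{\beta_0}$ for all such $S$ and all $\beta_0$. After rescaling,
\begin{equation}\label{eq:Y}
\norm{\bm Y_S\beta_0}\ge\rho'\norm{\beta_0}\quad\text{for all }|S|\ge\eps n\text{ and }\beta_0\in\R^p,\qquad\text{where }\rho'=\tau_1\rho/2\le1 .
\end{equation}

Condition on such a matrix $\bm Y$. For $|S|\ge d+\eps n$, let $P_S$ be the orthogonal projection onto the vectors that are supported on $S$ and orthogonal to the columns of $\bm Y$. Its rank is at least $|S|-p\ge(d-p)+\eps n$. Apply Lemma~\ref{lem:gaussian} to $\bm W$ and these projections, with $\theta=\eps$, and write $\tau_2=\tau(\eps)$.

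Let $\beta=(\beta_0,\beta_1)$ and $r=\norm{\bm X_S\beta}$. Since $P_S\bm Y=0$,
\[
r\ge\norm{P_S\bm X\beta}=\norm{P_S\bm W\beta_1}\ge\tau_2\norm{\beta_1}.
\]
By \eqref{eq:Y} and $\norm{\bm W}\le1$,
\[
\rho'\norm{\beta_0}\le\norm{\bm Y_S\beta_0}\le r+\norm{\beta_1}\le2r/\tau_2 .
\]
Together these give $\norm{\beta}\le3r/(\tau_2\rho')$. In particular $[\,\bm Y\mid\bm W\,]$ has full column rank. Since $\norm{\bm X}\le2$, the lemma holds with $\kappa=\tau_1\tau_2/12$. \qed

\paragraph{Some remarks.}
The sparsity $\eps n$ in Theorem~\ref{thm:main} cannot be lowered to $o(\sqrt n)$. To see this, minimize $\norm{v}_1$ over the column span subject to $v_i=1$, for each $i$, as in \cite{SWW12}. If the span contains a vector with $m$ nonzero entries, one of these linear programs has value at most $m$. For a \Spread{} matrix, all of them have value at least $\eps\rho\sqrt n$, by \eqref{eq:small}.

A deterministic version of Theorem~\ref{thm:reduction} with $d=\Omega(n)$ would construct explicit Euclidean sections of proportional dimension. That is a long-standing open problem \cite{GLW08}.

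\section{Consequences for spreadness and regression}\label{sec:consequences}

\subsection{Every fixed threshold}

\begin{proof}[Proof of Corollary~\ref{cor:delta}]
Apply Theorem~\ref{thm:main} with $\eps=1/(4K)$ and $d=\lfloor n^{1/3}\rfloor$, and set $m=\lfloor\eps n\rfloor$. Fix a rational $\lambda\in(\delta^2,1)$ with $\lambda(1-\rho^2)<\delta^2$. Given $X$, let $X'$ be $nX$ stacked on top of $r=\lceil n^2(1-\lambda)/\lambda\rceil$ copies of $X$.

For every $\beta\neq0$, the top $n$ rows carry a share $n^2/(n^2+r)=\lambda-o(1)$ of $\norm{X'\beta}^2$. Any $n$ of the other rows carry a share at most $1/n$.

If $X$ is \Sparse, then for some $\beta$ there are $m$ rows of $X'$ that carry a share $\lambda-o(1)$. If $X$ is \Spread, then $n-Km\ge d+\eps n$ for large $n$. So for every $\beta$, any $Km$ rows of $X'$ carry a share at most $\lambda(1-\rho^2)+1/n$. Any $c>0$ with $\sqrt{\lambda(1-\rho^2)}<\delta-c$ and $\delta+c<\sqrt\lambda$ proves the corollary.
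\end{proof}

\subsection{Regression with outliers at arbitrary positions}

The Huber estimator minimizes $\sum_i\Phi(\bm y_i-(X\beta)_i)$, where $\Phi(z)=z^2/2$ for $|z|\le2$ and $\Phi(z)=2|z|-2$ otherwise. The first half of the next proof follows the convexity argument of \cite{dNS21}.

\begin{proof}[Proof of Corollary~\ref{cor:regression}]
Apply Theorem~\ref{thm:main} with $\eps=\alpha/8$, and let $n$ be large. We show that \Spread{} designs are of the first kind and \Sparse{} designs are of the second.

Suppose $X$ is \Spread, and let $\Pi$ be the projection onto its column span. Put $\bm g_i=\Phi'(\bm\eta_i)$. These variables are independent, centered and bounded by $2$, so $\mathbb E\norm{\Pi\bm g}^2\le4d$. By the inequalities of Markov and Chebyshev, with probability at least $0.9$ we have both $\norm{\Pi\bm g}\le10\sqrt d$ and $|\bm\eta_i|\le1$ for at least $4\eps n$ indices $i$.

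Let $v$ be in the column span with $\norm{v}=r:=11\sqrt d/(\eps\rho^2)$. For large $n$ we have $r\le\sqrt n$ and $d\le\eps n$. By \eqref{eq:small}, at least $2\eps n$ indices satisfy both $|\bm\eta_i|\le1$ and $|v_i|\ge\rho r/\sqrt n$. The quantity $\Phi(z-w)-\Phi(z)+\Phi'(z)w$ is always nonnegative, and it is at least $\frac12\min\{w^2,1\}$ when $|z|\le1$. Therefore
\[
\sum_i\Phi(\bm\eta_i-v_i)-\sum_i\Phi(\bm\eta_i)\ \ge\ -10\sqrt d\,r+\eps\rho^2r^2\ >\ 0 .
\]
By convexity, every minimizer satisfies $\norm{X(\hat{\bm\beta}-\beta^*)}<r$. So we may take $C=121/(\eps^2\rho^4)$.

Suppose now that $v=X\beta\ne0$ has at most $\eps n$ nonzero entries. Scale $\beta$ so that $\norm{v}\ge2\sqrt{Rn}$. Let the noise be $N(0,\sigma^2)$ on the support of $v$ and zero elsewhere. Its inlier rate is at least $1-\alpha$. For large $\sigma$, the laws of $\bm y$ under $\beta^*=0$ and $\beta^*=\beta$ have total variation distance at most $0.2$. No estimate has error below $R$ for both parameters. So under one of them the error is at least $R$ with probability at least $0.4$.
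\end{proof}

\subsection{Certification on average}

A random 3AND formula consists of independent uniformly random conjunctions of three literals on distinct variables. Feige \cite{Fei02} derived the next statement, for deterministic algorithms, from his hypothesis on random 3SAT. We assume it for randomized algorithms.

\begin{hypothesis}\label{hyp:feige}
For arbitrarily large constants $\Delta$, no randomized polynomial-time algorithm does both of the following. It accepts a random 3AND formula with $N_0$ variables and $\Delta N_0$ clauses with high probability. It never accepts a formula in which some assignment satisfies a fifth of the clauses.
\end{hypothesis}

\begin{corollary}\label{cor:average}
Assume Hypothesis~\ref{hyp:feige}. For every $\eps\in(0,1/4]$ there is $\rho>0$ such that every $\eps$-admissible shape has a polynomial-time samplable distribution of matrices $\bm X$ with the following properties.
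\begin{enumerate}
\item $\bm X$ is \Spread{} with high probability.
\item No polynomial-time algorithm accepts $\bm X$ with high probability while never accepting a \Sparse{} matrix.
\end{enumerate}
\end{corollary}

\begin{proof}
Take $\Delta\ge2000$. View a formula as a hypergraph on its $2N_0$ literals, with one edge for each of its $M=\Delta N_0$ clauses. Set $q=3$, $\eta=1/5$, $k=N_0$ and $\ell=\lceil M/5\rceil$. Let $\bm X$ be the output of Theorem~\ref{thm:reduction} on a random formula.

A fixed set of $N_0$ literals contains a random clause with probability at most $1/8$. By Hoeffding's inequality and a union bound, some such set contains more than $0.15M$ clauses with probability at most $4^{N_0}\exp(-2(0.025)^2M)=o(1)$. Since $0.15M\le(1-\eta)\ell$, a random formula is a no instance with high probability. This proves the first property.

If an assignment satisfies a fifth of the clauses, its true literals make the formula a yes instance, and the output is always \Sparse. An algorithm as in the second property would therefore contradict Hypothesis~\ref{hyp:feige}.
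\end{proof}

\appendix

\section{Concentration bounds}\label{sec:gaussian}

For coordinate projections, the next lemma is essentially the theorem of Wang \cite{Wan18}. We include the standard net argument, since we need general projections and rational entries.

\begin{lemma}\label{lem:gaussian}
For $\theta\in(0,1)$ let $\tau=\tau(\theta)=240^{-1/\theta}/12$. Given integers $1\le p\le n$, one can sample in time polynomial in $n$ a matrix $\bm G\in\Q^{n\times p}$ with the following property. Let $\mathcal P$ be any fixed family of at most $2^n$ orthogonal projections in $\R^n$, each of rank at least $p+\theta n$. Then, with probability $1-o(1)$ as $n\to\infty$, uniformly in $p$ and $\mathcal P$,
\[
\norm{\bm G}\le1\qquad\text{and}\qquad\norm{P\bm G\beta}\ge\tau\norm{\beta}\quad\text{for all }P\in\mathcal P,\ \beta\in\R^p .
\]
\end{lemma}

\begin{proof}
Let $\bm\Gamma$ be an $n\times p$ standard Gaussian matrix divided by $4\sqrt n$. The norm of a standard Gaussian matrix exceeds $\sqrt n+\sqrt p+u$ with probability at most $e^{-u^2/2}$ \cite{DS01}. So $\norm{\bm\Gamma}\le3/4$ except with probability $e^{-n/2}$.

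For a standard Gaussian vector $\bm g\in\R^r$ and $\lambda>0$, Markov's inequality gives
\[
\mathbb P\bigl(\norm{\bm g}\le\lambda\sqrt n\bigr)\le e^{n/2}\,\mathbb E\,e^{-\norm{\bm g}^2/(2\lambda^2)}=e^{n/2}(1+\lambda^{-2})^{-r/2}\le e^{n/2}\lambda^r .
\]
Take $\lambda=12\tau\le1$. For fixed $P\in\mathcal P$ and a fixed unit vector $\beta$, we obtain
\[
\mathbb P\bigl(\norm{P\bm\Gamma\beta}\le3\tau\bigr)\le e^{n/2}(12\tau)^{p+\theta n}.
\]
The unit sphere of $\R^p$ has a $\tau$-net of size at most $(3/\tau)^p$. The union bound over this net and over $\mathcal P$ is at most
\[
2^n\,e^{n/2}\,36^p\,(12\tau)^{\theta n}\le120^n\cdot240^{-n}=2^{-n}.
\]
Outside these events, approximation by the net gives $\norm{P\bm\Gamma\beta}\ge2\tau$ for all unit vectors $\beta$ and all $P\in\mathcal P$.

Finally, let $\bm G$ approximate $\bm\Gamma$ entrywise within $\tau/n$. Such a matrix can be sampled from $O(\log n)$ random bits per entry by inverting the Gaussian distribution function, with total failure probability $o(1)$. Then $\norm{\bm G-\bm\Gamma}\le\tau\le1/4$, and both inequalities follow.
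\end{proof}

\end{document}
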